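# Optimal confidence distributions, and a Stein effect that spares the normal law

Claude

*Autonomous unpublished manuscript*

**Abstract:** A confidence distribution (CD) can be judged as an estimator by its dispersion about the true parameter value. We construct a minimax CD for a coefficient of a linear model with known error density, under any continuous bowl-shaped loss that tends to infinity and has finite conditional risk. We then consider squared error and location samples of size at least two. For a positive continuous error density, Fisher's fiducial distribution, if its dispersion is finite, is inadmissible unless the errors are normal or log-gamma. The main result concerns $k$ independent samples from positive log-concave densities whose scores have finite third moments. Among procedures that give an exact CD for every coordinate, the $k$ minimax CDs are admissible if and only if at most two of the densities are neither normal nor log-gamma.

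*AMS subject classifications:* primary 62C15, 62F25; secondary 62C20.

*Keywords and phrases:* confidence distribution, admissibility, ancillary statistic, fiducial inference, minimaxity, Stein effect.

## 1. Introduction and the main result

Singh, Xie and Strawderman [19] treat a confidence distribution as an estimator and compare CDs by how closely they gather around the truth. They show that a regular family of uniformly most powerful unbiased tests yields a best CD. Most models have no such tests, and the question of which CD is best then remains.

For point estimators of location there is a classical answer. Under mild conditions Pitman's estimator is minimax, admissible in dimensions one and two, and inadmissible from dimension three on [2, 9, 11, 20]. We obtain the counterpart for CDs, which differs in two ways. The obvious candidate, Fisher's fiducial distribution, is almost never optimal. Moreover, the dimension that decides admissibility counts only the samples whose models are not exponential families.

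**Definition 1.1.** A CD for a real parameter $\theta$ is a distribution function $H$, computed from the data and possibly an independent randomizer, such that under every parameter value $H(\theta)$ is uniform on $(0,1)$ and equals $H(\theta-)$ almost surely. It is *ordinary* if it is continuous and uses no randomizer.

The ordinary CDs are those of [19]. Let $Q_\alpha$, $0<\alpha<1$, be a quantile function of $H$. We have $\{H(\theta)>\alpha\}\subset\{Q_\alpha\le\theta\}\subset\{H(\theta)\ge\alpha\}$, and likewise with $H(\theta-)$ and $Q_\alpha<\theta$. Hence $H$ is a CD exactly when

$$P(\theta\le Q_\alpha)=P(\theta<Q_\alpha)=\alpha\quad\text{for all }\alpha\text{ and all parameter values.}\tag{1.1}$$

The squared-error dispersion of $H$ is

$$d(\theta,H)=E\int(t-\theta)^2dH(t)=\int_0^1E(Q_\alpha-\theta)^2d\alpha=2\int(t-\theta)E\{1(t\ge\theta)-H(t)\}\,dt.\tag{1.2}$$

As in [19], $H_1$ is *more precise* than $H_2$ at $\theta$ if $H_1(t)$ is stochastically smaller than $H_2(t)$ for $t<\theta$ and stochastically larger for $t>\theta$. By (1.2), $H_1$ then has no larger dispersion. A CD is *most precise* if it is more precise than every CD at every $\theta$.

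A *location sample* is $X_i=\theta+\varepsilon_i$, $1\le i\le n$, with $n\ge2$ and independent errors of known density $f$. Let $M$ be Pitman's estimator, the mean of the normalized likelihood. Put

$$A=(X_1-M,\dots,X_n-M),\qquad S=\theta-M.$$

The law of $(A,S)$ is free of $\theta$. Given $A=a$, the variable $S$ has density $p_a(s)\propto\prod_if(a_i-s)$, distribution function $P_a$, mean zero and variance $\tau_a^2$. The fiducial distribution of Fisher [7] and Pitman [17] is the CD $H^F(t)=P_A(t-M)$. Its dispersion is $2ES^2$. For positive log-concave $f$, the minimax CD turns out to be

$$H^*(t)=G\left(\frac{t-M}{p_A(t-M)}\right),\qquad G(\lambda)=P\left(\frac{S}{p_A(S)}\le\lambda\right).\tag{1.3}$$

**Definition 1.2.** A positive density $f$ is *flat* if it is normal or log-gamma, the latter meaning $f(x)\propto\exp(acx-be^{cx})$ with $a,b>0$ and $c\ne0$. Otherwise it is *curved*.

Now take $k$ independent location samples with parameters $\theta=(\theta_1,\dots,\theta_k)$. A *system of CDs* is a list $(H_1,\dots,H_k)$ in which $H_i$ may use all the samples and is a CD for $\theta_i$ under every $\theta\in\mathbb R^k$. Its risk is the sum of the $k$ dispersions (1.2). It is *admissible* if no system has risk as small everywhere and smaller somewhere.

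**Theorem 1.1.** *Let the error densities $f_1,\dots,f_k$ be positive and log-concave, with $\int|f_i'/f_i|^3f_i<\infty$. Let $H_i^*$ be given by (1.3) for the $i$-th sample.*

1. *For that sample, $H_i^*$ is an ordinary CD and is minimax.*
2. *If $f_i$ is flat, $H_i^*$ is the fiducial distribution and is most precise. If $f_i$ is curved, $H_i^*$ has strictly smaller dispersion than the fiducial distribution, and no most precise CD exists.*
3. *The system $(H_1^*,\dots,H_k^*)$ is admissible if and only if at most two of the $f_i$ are curved.*

*These statements hold whether the competitors are all CDs or only the ordinary ones.*

**Example 1.1.** With normal errors, no number of unrelated samples permits an improvement. With three logistic or Laplace samples, the separate minimax CDs can be shrunk together so that the risk falls at every $\theta$. Every one-sided and two-sided interval read from the shrunken CDs still has exactly its nominal coverage.

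Section 2 constructs the minimax CD, and Section 3 compares it with the fiducial distribution. Sections 4 and 5 prove the two halves of part 3.

The closest optimality results for CDs are those of [19] and Schweder and Hjort [18], which rest on uniformly optimal tests. Pfanzagl [16] gives the analogue for median-unbiased estimators, and in [15] he characterizes exponential families by the existence of uniformly most powerful tests. That conditioning can cost power goes back to Welch [23] and Cox [4]. At a single confidence level, Hooper [10] finds smallest invariant confidence sets, and Müller and Wang [14] use Lagrange multipliers for quantile-unbiased estimation. Taraldsen and Lindqvist [21] derive optimal equivariant decisions from the fiducial distribution, without the constraint (1.1).

Our minimax argument adapts [9, 12], the risk expansion follows Stein [20] and Brown [2], and the admissibility proof uses Blyth's method [1]; see also [3]. Letting other samples choose among exact procedures is an idea used by Yu and Hoff [24] for two-sided intervals. To our knowledge, formula (1.3) and the dichotomy in part 3 are new.

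## 2. A minimax CD

### 2.1. Construction in the linear model

Let $Y=X\beta+\sigma\varepsilon$, where $X$ is $n\times p$ of rank $p<n$ and $\varepsilon$ has a known density on $\mathbb R^n$. The scale $\sigma$ is either unknown or equal to 1. The parameter of interest is $\theta=c'\beta$, $c\ne0$.

Let $\hat\beta$ be the least squares estimator and $\hat\theta=c'\hat\beta$. Let $\hat\sigma$ be the residual norm, or 1 if the scale is known. The law of

$$A=(Y-X\hat\beta)/\hat\sigma,\qquad S=(\theta-\hat\theta)/\hat\sigma,\qquad V=\hat\sigma/\sigma$$

is free of the parameters. The conditional distribution function $P_a$ of $S$ given $A=a$ is continuous.

Let $\phi\ge0$ be continuous, nonincreasing on $(-\infty,0]$, nondecreasing on $[0,\infty)$, and tending to infinity at both ends. The $\phi$-dispersion of $H$ is $E\int\phi((t-\theta)/\sigma)\,dH(t)$. Assume that, for almost every $a$,

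$$L_a(s)=E\{\phi(V(s-S))\mid A=a\}$$

is finite for all $s$. Then $L_a$ is continuous by dominated convergence, and tends to infinity at both ends by Fatou's lemma. For real $\lambda$, let $q_\lambda(a)$ be the smallest minimizer of

$$L_a(s)-2\lambda P_a(s).\tag{2.1}$$

The function $\lambda\mapsto q_\lambda(a)$ is nondecreasing, by the usual comparison argument [22]. Indeed, any $s<q_\lambda(a)$ is strictly worse than $q_\lambda(a)$ at $\lambda$, and remains so at larger multipliers because $P_a$ is nondecreasing. The one-sided limits $q_{\lambda\pm}(a)$ also minimize (2.1).

For $\lambda>0$ and any $s$, we have $P_a(q_\lambda(a))\ge P_a(s)-L_a(s)/(2\lambda)$. Thus $P_a(q_\lambda(a))\to1$ as $\lambda\to\infty$, and similarly it tends to 0 as $\lambda\to-\infty$. Therefore

$$G(\lambda)=EP_A(q_{\lambda+}(A))$$

is a distribution function, with $G(\lambda-)=EP_A(q_{\lambda-}(A))$.

Let $\lambda(\alpha)=\inf\{\lambda:G(\lambda)\ge\alpha\}$, and let $U$ be an independent uniform variable. With $\lambda=\lambda(\alpha)$, put

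$$s_\alpha=\begin{cases}q_{\lambda+}(A),&\text{if }G(\lambda-)+U\{G(\lambda)-G(\lambda-)\}\le\alpha,\\ q_{\lambda-}(A),&\text{otherwise.}\end{cases}\tag{2.2}$$

Then $s_\alpha$ is nondecreasing in $\alpha$ and $EP_A(s_\alpha)=\alpha$. By (1.1), the numbers $\hat\theta+\hat\sigma s_\alpha$ are the quantiles of a CD, which we call $H^*$. It does not involve $U$ when $G$ is continuous.

**Theorem 2.1.** *The $\phi$-dispersion of $H^*$ is the constant $d^*=\int_0^1EL_A(s_\alpha)\,d\alpha$. For every CD, equivariant or not, the supremum of the $\phi$-dispersion over the parameters is at least $d^*$.*

*Proof.* The first claim is immediate. Let $Q_\alpha$ be the quantiles of any CD. Fix $\alpha$, put $\lambda=\lambda(\alpha)$ and $\tilde s=(Q_\alpha-\hat\theta)/\hat\sigma$, and define

$$\ell_K(s)=\min\{\phi(V(s-S)),K\}-2\lambda\{1(S\le s)-\alpha\}.$$

By (1.1), $E\phi((Q_\alpha-\theta)/\sigma)\ge E\ell_K(\tilde s)$ at every parameter value.

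Let the prior $\pi_j$ make $\beta$ uniform on $[-e^{2j},e^{2j}]^p$ and, if the scale is unknown, $\log\sigma$ independently uniform on $[-j,j]$. We have $(\hat\beta,\hat\sigma)=(\beta+\sigma b,\sigma V)$, where $b$ and $V$ are functions of $\varepsilon$. For fixed $\varepsilon$, the total variation distance between the law of this pair and $\pi_j$ tends to zero. Hence the law of $(\hat\beta,\hat\sigma,\varepsilon)$ is within $o(1)$ of one under which $(\hat\beta,\hat\sigma)$ is independent of $\varepsilon$.

Now $\tilde s$ is a function of $(\hat\beta,\hat\sigma,A)$ and a randomizer, and $\ell_K$ is bounded. So

$$\liminf_j\int E\phi((Q_\alpha-\theta)/\sigma)\,d\pi_j\ge E\inf_sE\{\ell_K(s)\mid A\}.$$

The functions $s\mapsto E\{\ell_K(s)\mid A\}$ are continuous on the compact interval $[-\infty,\infty]$ and increase with $K$. Their minima therefore increase to the minimum of their limit. Thus the right side tends to

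$$E[L_A(s_\alpha)-2\lambda\{P_A(s_\alpha)-\alpha\}]=EL_A(s_\alpha).$$

Integrate over $\alpha$ and apply Fatou's lemma. □

Replacing $\hat\theta$ by $\hat\theta+\hat\sigma m(A)$, or $\hat\sigma$ by $\hat\sigma c(A)$ with $c(A)>0$, does not change $H^*$. For location samples we may therefore use the notation of Section 1.

### 2.2. Squared error

From now on $\phi(x)=x^2$. For a location sample with $ES^2<\infty$, we have $L_a(s)=s^2+\tau_a^2$, and

$$d^*=ES^2+\int_0^1Es_\alpha^2\,d\alpha\le2ES^2.$$

If $f$ is positive and continuous, every minimizer of (2.1) satisfies

$$T_a(s):=s/p_a(s)=\lambda.\tag{2.3}$$

Distinct multipliers then have distinct minimizers, so $G$ is strictly increasing.

**Lemma 2.1.** *Let $p$ be a positive log-concave density with mean zero, distribution function $P$ and a mode $m$. Put $\kappa=\min\{P(m),1-P(m)\}$. Then $1-sp'(s)/p(s)\ge\kappa$ almost everywhere.*

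*Proof.* Put $\gamma=p'(s)/p(s)$. The claim is trivial if $s\gamma\le0$. By symmetry, assume $s>0$ and $\gamma>0$, so that $s\le m$. On $(-\infty,s]$ we have $p'\ge\gamma p$. Integrating twice gives

$$P(s)\ge\gamma\int(s-y)^+p(y)\,dy\ge\gamma s.$$

Hence $1-\gamma s\ge1-P(m)$. □

With $\kappa$ replaced by zero, the lemma also follows from Fradelizi's inequality $\max p\le e\,p(0)$ [8].

If $f$ is positive and log-concave, so is $p_a$. The lemma shows that $T_a$ is an increasing homeomorphism of $\mathbb R$. Thus $q_\lambda(a)=T_a^{-1}(\lambda)$, the function $G$ is continuous, and $H^*$ is the ordinary CD (1.3). This proves part 1 of Theorem 1.1.

**Example 2.1.** (*Uniform errors*) Let $f$ be uniform on $[-1,1]$. Given $A$, the variable $S$ is uniform on $[-R,R]$, where $R$ has the Beta$(2,n-1)$ law. Here $q_\lambda$ is $\lambda/(2R)$ truncated to $[-R,R]$, and $G$ is the law of $2RS$. So $H^*$ has atoms at $M\pm R$. With $R'$ an independent copy of $R$, integration gives

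$$\frac{d^*}{2ES^2}=\frac12+\frac{E\{(3R^2-R^4/R'^2)1(R<R')\}}{2ER^2}.$$

This equals $8/9$ for $n=2$. As $n\to\infty$, $nR$ tends to a Gamma$(2)$ variable and the ratio tends to $23/3-10\log2\approx0.735$. The saving over the fiducial distribution can therefore persist in large samples.

## 3. Comparison with the fiducial distribution

In the linear model the fiducial distribution is $H^F(t)=P_A((t-\hat\theta)/\hat\sigma)$. For squared error, $L_a(s)$ equals $c_a(s-m_a)^2$ plus a term free of $s$, with $c_a>0$.

**Theorem 3.1.** *Suppose that $\varepsilon$ has a positive density and $H^F$ has finite dispersion. Unless $c_A^{1/2}(S-m_A)$ is independent of $A$, some ordinary CD has constant dispersion strictly below that of $H^F$.*

*Proof.* Change $\hat\theta$ and $\hat\sigma$ so that $m_a=0$ and $c_a=1$. Then $F_a=P_a^{-1}$ is an increasing homeomorphism of $(0,1)$ onto $\mathbb R$.

Take $\zeta\in C_c^\infty(0,1)$ and $l>0$. Let $u$ be bounded, with $Eu(A)=0$, and vanish unless $|F_a|\le l$ on the support of $\zeta$. For small $|\epsilon|$, the numbers

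$$\hat\theta+\hat\sigma F_A\big(\alpha+\epsilon u(A)\zeta(\alpha)\big)$$

increase strictly in $\alpha$ and satisfy (1.1). They define an ordinary CD. By a change of variable in $\alpha$, its dispersion differs from that of $H^F$ by

$$-\epsilon E\Big\{u(A)\int F_A^2\zeta'\Big\}+O(\epsilon^2).$$

If no such CD improves on $H^F$, then $\int F_A^2\zeta'$ is almost surely constant for every $\zeta$. Using a countable dense family of $\zeta$, we find that outside a null set the functions $F_a^2$ differ only by constants. Each has minimum zero, so they coincide. The increasing functions $F_a$ then coincide too. □

The next lemma is essentially due to Dynkin [5] and Ferguson [6]. We include a proof under our assumptions.

**Lemma 3.1.** *For a location sample with positive continuous $f$, if $p_a$ is the same for almost all $a$, then $f$ is flat.*

*Proof.* Let $\psi=\log f$, and let $\psi_\delta$ be its convolution with a smooth, compactly supported probability density of width $\delta$. For almost all $x\in\mathbb R^n$,

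$$\sum_i\psi(x_i-t)=\log p(t-M(x))+c(x)\quad\text{for all }t.$$

Smoothing and differentiating in $t$ gives $\sum_i\psi_\delta'(x_i-t)=h(t-M(x))$ with $h$ smooth.

For any $t_1,t_2$, the smooth map $x\mapsto(\sum_i\psi'_\delta(x_i-t_1),\sum_i\psi'_\delta(x_i-t_2))$ thus sends almost every point into a smooth curve. Its derivative has rank two nowhere. Since $n\ge2$, any two translates of $\psi_\delta''$ are linearly dependent. Hence $\psi_\delta''(x)=C_\delta e^{cx}$, and $c$ can be taken free of $\delta$ because convolutions commute.

Letting $\delta\to0$ gives $\psi''=Ce^{cx}$ in the sense of distributions. Integrability of $f$ leaves the normal densities if $c=0$, and the log-gamma densities otherwise. □

**Theorem 3.2.** *Consider a location sample with positive continuous $f$ and $ES^2<\infty$. If $f$ is curved, an ordinary CD has smaller dispersion than $H^F$ at every $\theta$, and $d^*<2ES^2$. If $f$ is flat, then $H^F=H^*$ and this CD is most precise.*

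*Proof.* The first claim follows from Theorem 3.1, Lemma 3.1 and Theorem 2.1.

If $f$ is flat, $M$ differs by a constant from $\bar X$ or from $c^{-1}\log\sum_ie^{cX_i}$. The sample has monotone likelihood ratio in $M$, and $p_a$ is log-concave and free of $a$. So (1.3) reduces to $H^F$.

The rest is the argument of [19, Theorem 2.2]. The event $\{H^F(t)\le\alpha\}$ is a most powerful test of size $\alpha$ of the value $t$ against any $\theta>t$. Its complement is most powerful against any $\theta<t$. Compare these with the tests $\{H(t)\le\alpha\}$ and $\{H(t)>\alpha\}$ for any other CD $H$. □

**Remark 3.1.** The conditional coverage of the $\alpha$-quantile of $H^*$, given $A$ and $U$, is $P_A(s_\alpha)$. It equals $\alpha$ only on average. Definition 1.1 asks for no more, and Theorem 3.2 shows that asking for more has a cost for every curved density.

## 4. Shrinking a CD while keeping it exact

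This section uses the following condition on a location sample.

**(R)** The density $f$ is positive and is either log-concave or real-analytic, and $E|S|^3<\infty$.

The moment condition holds if some equivariant estimator has a third moment. It is automatic for log-concave $f$, and it holds for Cauchy samples with $n\ge7$.

We move a little conditional coverage between values of $A$, in an amount that depends on the parameter value under test. The first-order effect on risk is governed by

$$W_a(s)=(s^2+\tau_a^2)/p_a(s).$$

For $j\ge1$, put $I_a=[q_{(-j)-}(a)-1,\ q_{j+}(a)+1]$. Let $\mathcal A_{j,l}$ be the set of $a$ for which $I_a\subset[-l,l]$, $\tau_a\le l$, and $p_a$ is at least $1/l$ and $l$-Lipschitz on $I_a$. As $l\to\infty$, these sets increase to a set of probability one.

**Lemma 4.1.** *Assume (R), with $f$ curved. There are $j,l\ge1$, a function $\zeta\in C_c^\infty(-j,j)$, and a bounded $u$ vanishing outside $\mathcal A_{j,l}$ with $Eu(A)=0$, such that $v_\alpha=u(A)\zeta(\lambda(\alpha))$ satisfies*

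$$\int_0^1E\{v_\alpha W_A(s_\alpha)\}\,d\alpha=1.\tag{4.1}$$

*Proof.* It suffices to make the integral nonzero. By (2.2) it equals

$$\int\zeta(\lambda)E\{u(A)\bar W(\lambda,A)\}\,dG(\lambda),$$

where $\bar W(\lambda,a)$ is the average of the two values $W_a(q_{\lambda\pm}(a))$.

Suppose it vanishes for all choices. Then $\bar W(\lambda,A)$ is almost surely constant for $G$-almost every $\lambda$. Since $G$ is strictly increasing, this holds on a countable dense set of $\lambda$. Taking limits from the right shows that, outside one null set of $a$, the function $\lambda\mapsto W_a(q_{\lambda+}(a))$ is free of $a$. By (2.3), so is

$$K(\lambda)=k_{\tau_a}(q_{\lambda+}(a)),\qquad\text{where }k_\tau(s)=\frac{s}{s^2+\tau^2}.$$

We show that $p_a$ is then free of $a$, contradicting Lemma 3.1.

*Log-concave case.* The map $\lambda\mapsto q_\lambda(a)$ is an increasing homeomorphism of $\mathbb R$. So $\max K=1/(2\tau_a)$, and $\tau_a$ is a constant $\tau$. The minimum and maximum of $K$ occur exactly where $q_\lambda(a)=-\tau$ and $q_\lambda(a)=\tau$. Since $k_\tau$ is one-to-one on each of the three intervals cut out by $\pm\tau$, the function $K$ determines $q_\lambda(a)$. By (2.3) it determines $p_a$.

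*Analytic case.* Comparison with $s=0$ in (2.1) gives $q_{\lambda+}(a)^2\le2|\lambda|$. So for small $\lambda$, $q_{\lambda+}(a)$ is the local inverse of $T_a$ at zero. Take $a,a'$ with $\tau_a\le\tau_{a'}$. Near zero we have

$$T_{a'}=T_a\circ h,\qquad h=\big(k_{\tau_a}|_{(-\tau_a,\tau_a)}\big)^{-1}\circ k_{\tau_{a'}}.$$

If $\tau_a<\tau_{a'}$, then $h$ is bounded and analytic on all of $\mathbb R$. The identity extends to $\mathbb R$ and makes $s/p_{a'}(s)$ bounded, which is impossible for a density. So $\tau_a=\tau_{a'}$. Then $p_a=p_{a'}$ near zero, and hence everywhere. □

**Lemma 4.2.** *In the setting of Lemma 4.1 there are $\eta>0$ and $C<\infty$ with the following property. For every continuously differentiable $b:\mathbb R\to\mathbb R$ with $|b|,|b'|\le\eta$, the function*

$$\Psi_\alpha(s)=P_A(s)-P_A(s_\alpha)-b(M+s)v_\alpha$$

*has a unique zero $s_\alpha+D_\alpha$. The numbers $M+s_\alpha+D_\alpha$ are the quantiles of a CD, which is ordinary if $f$ is log-concave. We have $D_\alpha=0$ when $v_\alpha=0$, and always*

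$$|D_\alpha|\le C|b_0|,\qquad\Big|D_\alpha-\frac{b_0v_\alpha}{p_A(s_\alpha)}\Big|\le C|b_0|(|b_0|+b_1),\tag{4.2}$$

*where $b_0=b(M+s_\alpha)$ and $b_1=\sup_{|y|\le1}|b'(M+s_\alpha+y)|$.*

*Proof.* Choose $\eta$ with $\eta\sup|u\zeta|\le1/(2l)$. If $v_\alpha=0$, then $\Psi_\alpha$ increases strictly and vanishes at $s_\alpha$. Otherwise $\Psi_\alpha'\ge1/(2l)$ on $I_A$. Outside the interior of $I_A$ we have $|P_A(s)-P_A(s_\alpha)|\ge1/l$, so there $\Psi_\alpha(s)$ has the sign of $s-s_\alpha$. Thus $\Psi_\alpha$ has exactly one zero, and is negative before it and positive after it.

Since $\Psi_\alpha(s_\alpha)=-b_0v_\alpha$, we get $|D_\alpha|\le2l|b_0v_\alpha|\le1$. The Lipschitz bound on $p_A$ gives

$$p_A(s_\alpha)D_\alpha=b_0v_\alpha+O(D_\alpha^2+b_1|D_\alpha|),$$

and (4.2) follows.

Next we check monotonicity. Let $\alpha<\alpha'$ and $u(A)\ne0$, and let $\lambda\le\lambda'$ be $\lambda(\alpha)$ and $\lambda(\alpha')$ truncated to $[-j,j]$. If $\lambda<\lambda'$, then

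$$s_\alpha\le q_{\lambda+}(A)\le q_{\lambda'-}(A)\le s_{\alpha'}.$$

The middle two points lie in $I_A$, where $T_A$ is uniformly Lipschitz and $p_A\ge1/l$. By (2.3), therefore,

$$|v_{\alpha'}-v_\alpha|\le C(\lambda'-\lambda)\le C'\{P_A(s_{\alpha'})-P_A(s_\alpha)\}.$$

If $\lambda=\lambda'$ or $u(A)=0$, then $v_{\alpha'}=v_\alpha$. After reducing $\eta$ we thus have, in all cases,

$$\Psi_\alpha-\Psi_{\alpha'}\ge\tfrac12\{P_A(s_{\alpha'})-P_A(s_\alpha)\}.$$

So the zero is nondecreasing in $\alpha$. For log-concave $f$ it is strictly increasing and does not involve $U$.

Finally, since $M+S=\theta$,

$$\theta\le M+s_\alpha+D_\alpha\iff\Psi_\alpha(S)\le0\iff P_A(S)\le P_A(s_\alpha)+b(\theta)v_\alpha.$$

The last bound lies in $[0,1]$, and $P_A(S)$ is uniform and independent of $(A,U)$. The event therefore has probability $\alpha+b(\theta)Ev_\alpha=\alpha$. The same holds with strict inequalities, so (1.1) is satisfied. □

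**Theorem 4.1.** *Consider $m\ge3$ independent location samples with curved densities, each satisfying (R). There are $\epsilon,B>0$ and a system of CDs whose risk at every $\theta\in\mathbb R^m$ is at most*

$$\sum_{i=1}^md_i^*-\frac{\epsilon}{B^2+|\theta|^2}.$$

*If the densities are log-concave, these CDs are ordinary.*

*Proof.* For $B\ge1$ put $\rho(x)=(B^2+|x|^2)^{1/2}$ and $g(x)=-\epsilon x/\rho(x)^2$. Apply Lemma 4.2 to sample $i$ with

$$b(t)=g_i(M_1,\dots,M_{i-1},t,M_{i+1},\dots,M_m).$$

For small $\epsilon$ the bounds on $b$ and $b'$ hold. Given the other samples, $b$ is a fixed function, so the result is a CD for $\theta_i$.

Below, constants do not depend on $\epsilon$, $B$, $\theta$ or $\alpha$. For $r=0,1,2$, the derivatives of $g$ of order $r$ are $O(\epsilon\rho^{-r-1})$. Also $\rho(\theta)/\rho(\theta+y)\le1+|y|$, and

$$|g_i(\theta+y)-g_i(\theta)-\nabla g_i(\theta)\cdot y|\le\frac{C\epsilon|y|^2}{B\rho(\theta)^2}.\tag{4.3}$$

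For $|y|\le\rho(\theta)/2$, this is Taylor's theorem. For larger $|y|$, each of the three terms satisfies the bound separately.

Fix $i$, and write $A,s_\alpha,v_\alpha,D_\alpha$ for the quantities belonging to sample $i$. Let $y_i=s_\alpha-S_i$, and $y_h=-S_h$ for $h\ne i$. The error of the unshrunk quantile is $y_i$, and $b_0=g_i(\theta+y)$. Nothing changes if $v_\alpha=0$. Otherwise $s_\alpha$ is bounded, and by (4.2) and (4.3) the squared error changes by

$$2y_iD_\alpha+D_\alpha^2=\frac{2v_\alpha y_i}{p_A(s_\alpha)}\{g_i(\theta)+\nabla g_i(\theta)\cdot y\}+O\Big(\frac{(\epsilon^2+\epsilon/B)(1+|y|)^3}{\rho(\theta)^2}\Big).$$

Given $(A,U)$, we have $Ey_i=s_\alpha$, $Ey_i^2=s_\alpha^2+\tau_A^2$, and $Ey_iy_h=0$ for $h\ne i$. By (2.3), the term containing $g_i(\theta)$ has mean $2g_i(\theta)\lambda(\alpha)Ev_\alpha=0$. By (4.1), the mean of the gradient term integrates over $\alpha$ to $2\partial_ig_i(\theta)$. The total change in risk is therefore

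$$2\operatorname{div}g(\theta)+O\Big(\frac{\epsilon^2+\epsilon/B}{\rho(\theta)^2}\Big),\qquad\operatorname{div}g(\theta)=-\epsilon\,\frac{(m-2)|\theta|^2+mB^2}{\rho(\theta)^4}.\tag{4.4}$$

For $m\ge3$ the divergence is at most $-\epsilon/\rho(\theta)^2$. Take $\epsilon$ small and $B$ large. □

The same calculation gives a converse to Theorem 2.2 of [19] for location samples.

**Corollary 4.1.** *Under (R), a most precise CD exists if and only if $f$ is flat. If $f$ is curved, no CD even has the smallest dispersion (1.2) at every $\theta$.*

*Proof.* The flat case is Theorem 3.2. For curved $f$, formula (4.4) is also valid with $m=1$, and gives a CD with dispersion at most $d^*-\epsilon/B^2$ at zero. Its translates do the same at any given point. A CD with uniformly smallest dispersion would have dispersion at most $d^*-\epsilon/B^2$ everywhere, contrary to Theorem 2.1. □

For log-concave $f$ these competitors are ordinary. With Theorem 3.2, this proves part 2 of Theorem 1.1. Applying Theorem 4.1 to the curved samples, and leaving the others alone, proves the inadmissibility in part 3.

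## 5. Admissibility with at most two curved samples

We use a standard estimate [13, Lemma 5.5]. A log-concave density $p$ with mean zero and variance $\tau^2$ satisfies

$$1/(8\tau)\le p(0)\le\max p\le1/\tau.\tag{5.1}$$

By unimodality, this gives

$$p(s')\le8p(s)\qquad(0\le s\le s').\tag{5.2}$$

It also forces $p(\pm16\tau)\le p(0)/2$. Hence $\log p$ falls at rate at least $c/\tau$ outside $[-16\tau,16\tau]$, and

$$p(s)\le C\tau^{-1}e^{-c|s|/\tau}.\tag{5.3}$$

The next lemma shows that a nearly constant prior brings only a quadratically small gain. In it, $C$ denotes absolute constants, which may change from line to line.

**Lemma 5.1.** *Let $p$ and $\kappa$ be as in Lemma 2.1, and let $\tau^2$ be the variance of $p$. Let $q/p(q)=\lambda$ and $N=1+|q|+\tau$. Suppose that $r$ is continuous and*

$$(1+|y|)^{-6}\le r(y)\le(1+|y|)^6,\qquad|r(y)-1|\le\delta(1+|y|)^8.$$

*Then $\Lambda(s)=\int\{(s-y)^2-2\lambda1(y\le s)\}r(y)p(y)\,dy$ satisfies*

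$$\Lambda(q)-\min\Lambda\le C\delta^2N^C/\kappa.$$

*Proof.* By reflection, assume $\lambda\ge0$. Put $r_0=\int rp$ and $r_1=\int yrp$. By Chebyshev's inequality and (5.3),

$$r_0\ge N^{-6}/C,\qquad|r_0-1|\le C\delta N^8,\qquad|r_1|\le C\min(N^7,\delta N^9).$$

With $e(s)=s-\lambda p(s)$ and $z(s)=\{r_0-r(s)\}s-r_1$, we have

$$\tfrac12\Lambda'(s)=r_0s-r_1-\lambda r(s)p(s)=r(s)e(s)+z(s).$$

Let $\bar s$ minimize $\Lambda$. From $\Lambda'(\bar s)=0$ we get $\bar s\ge r_1/r_0$. For $s\ge q$, (5.2) and the decay of $\log p$ beyond $\max(q,16\tau)$ give $r(s)p(s)\le CN^6p(q)$. Since $\lambda p(q)=q$, the same equation yields $|\bar s|\le CN^{13}$. On the interval $J$ between $q$ and $\bar s$, it follows that

$$|z|\le C\delta N^C,\qquad1/r\le CN^C.$$

The function $e$ has the sign of $s-q$. We claim that

$$|e(s)|\ge\kappa|s-q|/16\qquad(s\ge0).\tag{5.4}$$

This is clear if $\lambda=0$. Otherwise let $T(s)=s/p(s)$. For $s>0$ we have $e(s)=s\{1-T(q)/T(s)\}$, and $T(s)/s^\kappa$ is nondecreasing by Lemma 2.1. There are three cases.

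- If $s\ge q$, then $e(s)\ge s\{1-(q/s)^\kappa\}\ge\kappa(s-q)$.
- If $q/16\le s\le q$, then $-e(s)\ge\kappa s\log(q/s)\ge\kappa(q-s)/16$.
- If $0\le s\le q/16$, then (5.2) gives $-e(s)\ge q/8-q/16$.

This proves (5.4). Now

$$\Lambda(q)-\Lambda(\bar s)\le2\int_J(|z|-r|e|)^+.$$

The integrand is at most $C\delta N^C$. By (5.4), the part of $J\cap[0,\infty)$ where it is positive has length at most $C\delta N^C/\kappa$. The negative part of $J$ has length at most $|r_1|/r_0\le C\delta N^C$. The bound follows. □

Write $\kappa_a$ for the constant of Lemma 2.1 belonging to $p_a$, and put $N_\alpha=1+|s_\alpha|+\tau_A$.

**Lemma 5.2.** *If $f$ is positive and log-concave and $\int|f'/f|^3f<\infty$, then $\int_0^1E(N_\alpha^h/\kappa_A)\,d\alpha<\infty$ for every $h\ge1$.*

*Proof.* All moments of $f$ are finite, hence so are those of $S$ and $\tau_A$. For $\lambda>0$, (5.3) gives

$$1-G(\lambda)=E\int1\{s>\lambda p_A(s)\}p_A(s)\,ds\le\lambda^{-1/2}E\int_0^\infty\{sp_A(s)\}^{1/2}ds\le C\lambda^{-1/2}.$$

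So $1-H^*(M+s)\le C\{p_A(s)/s\}^{1/2}$ for $s>0$, and similarly in the lower tail. By (5.3) again, $\int_0^1|s_\alpha|^hd\alpha\le C_h\tau_A^{h-1}$. Thus $\int_0^1EN_\alpha^h\,d\alpha<\infty$ for every $h$.

Put $J_a=\int|p_a'/p_a|^3p_a$. Then $EJ_A=E|\sum_i(f'/f)(\varepsilon_i)|^3<\infty$. Integrate $|p_a'|$ over the side of the mode that has mass $\kappa_a$. Hölder's inequality gives $\max p_a\le\kappa_a^{2/3}J_a^{1/3}$. By (5.1),

$$1/\kappa_a\le(8\tau_a)^{3/2}J_a^{1/2}.$$

The Cauchy–Schwarz inequality completes the proof. □

**Theorem 5.1.** *Under the assumptions of Theorem 1.1, if at most two densities are curved, then $(H_1^*,\dots,H_k^*)$ is admissible among all systems of CDs.*

*Proof.* Suppose $(H_1,\dots,H_k)$ has risk at most $\sum_id_i^*$ everywhere. When the other parameters are fixed, the other samples act as a randomizer for $H_i$. So by Theorem 3.2, each flat coordinate has dispersion at least $d_i^*$ at every $\theta$. It suffices to prove that $H_i=H_i^*$ almost surely for each curved coordinate, since the risk then cannot fall below $\sum_id_i^*$ anywhere.

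Fix the flat parameters and regard their samples as randomizers. Now let $\theta\in\mathbb R^m$, $m\in\{1,2\}$, denote the curved parameters. The sum of the corresponding excess dispersions is at most zero for all $\theta$.

For $j\ge4$, put $R=j^j$ and

$$w_j(x)=(1+|x|^2)^{-1/j}(1+|x|^2/R^2)^{-2},\qquad\delta_j(x)=\frac{2}{j(1+|x|^2)^{1/2}}+\frac4{(R^2+|x|^2)^{1/2}}.$$

Then $w_j$ is integrable and $|\nabla\log w_j|\le\delta_j$. Pointwise, $w_j\to1$ and $\delta_j\to0$. Shifting $x$ by a distance $|y|$ changes each square root by a factor of at most $1+|y|$. Therefore, with $e_i$ the $i$-th coordinate vector,

$$r(y)=w_j(x+ye_i)/w_j(x)$$

satisfies the hypotheses of Lemma 5.1 with $\delta=\delta_j(x)$. Since $m\le2$,

$$\int w_j\delta_j^2\le\frac8{j^2}\int\frac{dx}{(1+|x|^2)^{1+1/j}}+32R^{m-2-2/j}\int\frac{|z|^{-2/j}\,dz}{(1+|z|^2)^3}=O(1/j).\tag{5.5}$$

Consider a curved coordinate $i$, and write the $\alpha$-quantile of $H_i$ as $M_i+\tilde s_\alpha$. Both $\tilde s_\alpha$ and $s_\alpha$ exceed $S_i$ with probability $\alpha$. So the difference of the mean squared errors is unchanged if the loss $(s-S_i)^2$ is replaced by

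$$(s-S_i)^2-2\lambda(\alpha)1(S_i\le s).$$

Integrate this difference against $w_j(\theta)\,d\theta$ and substitute $x=\theta-S_ie_i$. For each $\alpha$ the loss is bounded below, so Tonelli's theorem applies. After integration over $\alpha$, the weighted excess dispersion of coordinate $i$ equals

$$\int_0^1\!\!\int w_j(x)\,E\{\Lambda(\tilde s_\alpha)-\Lambda(s_\alpha)\}\,dx\,d\alpha.\tag{5.6}$$

Here $\Lambda$ is the function of Lemma 5.1 for $p_{A_i}$, $\lambda(\alpha)$ and the above $r$. The quantity $\tilde s_\alpha$ is evaluated at $M_i=x_i$. The expectation is over $A_i$, the randomizers, and the other curved sample, if any, drawn with its parameter equal to the other coordinate of $x$.

The sum of (5.6) over the curved coordinates is at most zero. By Lemma 5.1,

$$Z_{ij}=w_j(x)\{\Lambda(\tilde s_\alpha)-\Lambda(s_\alpha)+C\delta_j(x)^2N_\alpha^C/\kappa_{A_i}\}\ge0.$$

By Lemma 5.2 and (5.5), $\sum_i\iint EZ_{ij}\,dx\,d\alpha\to0$.

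As $j\to\infty$, dominated convergence gives $Z_{ij}\to\Lambda_0(\tilde s_\alpha)-\Lambda_0(s_\alpha)$ pointwise, where $\Lambda_0(s)=s^2-2\lambda(\alpha)P_{A_i}(s)$. By Fatou's lemma this limit vanishes almost everywhere. Since $s_\alpha$ is the unique minimizer of $\Lambda_0$, we have $\tilde s_\alpha=s_\alpha$ almost everywhere. All sampling densities are positive, so $H_i=H_i^*$ almost surely under every $\theta$. □

This completes the proof of Theorem 1.1.

**Remark 5.1.** The moment condition on the score is used only in Lemma 5.2. For analytic densities that are not log-concave, such as Student's, Sections 2–4 apply when $E|S|^3<\infty$. We have not proved admissibility with one or two samples of that kind.
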